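\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Iin}{\mathcal{I}^{in}}
\newcommand{\Iout}{\mathcal{I}^{out}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\title{Non-negative submodular stochastic probing without pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{stochastic probing} an algorithm tests elements one at a time and
must keep every element that turns out to be active. For a non-monotone
submodular objective this commitment is an obstacle, because the usual
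rounding method ends by pruning harmful elements.

Adamczyk (2015) proposed to prune on the fly by simulating probes. His main
theorem turns a $(b,c)$-balanced stochastic contention resolution scheme
into a strategy with ratio $c(be^{-b}-o(1))$.

We give a short proof of this ratio in which nothing is pruned or simulated.
We view the measured continuous greedy algorithm as a family of Poisson
clocks, and charge each element at the moment its clock rings. The only
outside tool is Harris's inequality. Like the original argument, ours needs
the scheme to be monotone in the set of active elements. This holds for the
schemes constructed in the original paper but does not follow from its
definition, and we show that without it no pruning rule attains the ratio.
\end{abstract}

\section{Introduction}

Gupta and Nagarajan~\cite{GN} introduced stochastic probing with linear
objectives and approached it through the contention resolution schemes of
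Chekuri et al.~\cite{CVZ}. Adamczyk et al.~\cite{ASW} and Feldman et
al.~\cite{FSZ} treated monotone submodular objectives. Adamczyk~\cite{Ada}
gave a reduction for all non-negative submodular objectives, which is the
subject of this paper.

His argument has four parts. It bounds the optimum by a program over the
concave closure of the objective. It adapts the analysis of the measured
continuous greedy algorithm~\cite{FNS} to that program. It applies the
rounding theorem of~\cite{CVZ}, which prunes the solution. Finally, it
carries out the pruning during the process by simulating probes. The closest
later results are those of Adamczyk and W{\l}odarczyk~\cite{AW} for matroid
constraints and of Chugg and Maehara~\cite{CM} for pairs of inner and outer
schemes. Both keep the first two parts, and both test the marginal value of
an element before probing it. We replace the four parts by two short
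calculations on one random process.

We first fix the notation.

\subsubsection*{The probing model}

Each element $i$ of a universe $E$ of size $n$ is \emph{active} independently
with probability $p_i$. A strategy learns the state of $i$ by \emph{probing}
it, and its outcome is $f(S)$, where $S$ is the set of all probed active
elements. The probed set must stay in a down-closed family $\Iout$, and $S$
must stay in a down-closed family $\Iin$. After deleting useless elements,
every $p_i$ is positive and every singleton lies in both families. We write
$\opt$ for the expected outcome of an optimal strategy.

Let $\cP(\mathcal I)$ be the convex hull of the indicator vectors of a family
$\mathcal I$. With $p\cdot x$ denoting the coordinatewise product, put
\[
\cP=\{x\in\cP(\Iout):\ p\cdot x\in\cP(\Iin)\}.
\]
This polytope is down-closed. The random set $R(x)$ contains each $i$
independently with probability $x_i$, and $\act(A)$ is the set of active
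elements of $A$. Thus $\act(R(x))$ is distributed as $R(p\cdot x)$.

\subsubsection*{Submodular optimization}

The objective $f:2^E\to\mathbb R_{\ge0}$ is submodular, and
$f(\emptyset)=0$ as in~\cite{Ada}. Write $f(i\mid A)=f(A+i)-f(A)$.
Submodularity says that $f(i\mid A-i)$ is non-increasing in $A$, and it gives
\begin{equation}\label{eq:sub}
\sum_{i\in B}f(i\mid A)\ \ge\ f(A\cup B)-f(A)\qquad\text{for all }A,B\subseteq E.
\end{equation}
As usual, algorithms may evaluate $f$ and maximize linear functions over
$\cP$.

We use Harris's inequality~\cite{Har,EPW}: if $X$ has independent
coordinates, and $\varphi,\psi$ are bounded and non-decreasing in every
coordinate, then $\Ex[\varphi(X)\psi(X)]\ge\Ex\varphi(X)\,\Ex\psi(X)$.

\subsubsection*{Contention resolution schemes}

A randomized map $\pi$ with $\pi(A)\subseteq A$ is \emph{monotone} if
$\Prob[i\in\pi(A)]$ is non-increasing over the sets $A$ that contain $i$.

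\begin{definition}[\cite{Ada}]\label{def:scheme}
Let $b,c\in[0,1]$. A $(b,c)$-balanced \emph{stoch-CR scheme} provides, for
every $x\in b\cP$ and $A\subseteq E$, a feasible probing strategy with
solution $\bar\pi_x(A)\subseteq A\cap\mathrm{supp}(x)$. The map $\bar\pi_x$
is monotone, and $\Prob[i\in\bar\pi_x(R(x))]\ge c\,p_ix_i$ for all $i$.
\end{definition}

The probabilities in this definition average over the states of the elements.
However, Lemma~8 of~\cite{Ada} applies the rounding theorem of~\cite{CVZ}
with $\act(R(x))$ as the input set, and so it needs monotonicity with respect
to that set. We make this requirement explicit.

\begin{definition}\label{def:mono}
A stoch-CR scheme is \emph{monotone in the active set} if, for every
$x\in b\cP$, the set $\bar\pi_x(R(x))$ is distributed as $\pi(R(p\cdot x))$
for some monotone map $\pi$.
\end{definition}

\subsection{Our contribution at a high level}

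\subsubsection{Running the scheme unchanged}

Theorem~2 of~\cite{Ada} says that a $(b,c)$-balanced stoch-CR scheme yields a
strategy of value at least $c(be^{-b}-o(1))\,\opt$. As a bare existence claim
this is witnessed by the optimal strategy. Its content is the construction
announced just before it, namely to compute a point $x$ and run $\bar\pi_x$
on $R(x)$. We prove it in that form.

\begin{theorem}\label{thm:main}
For every $b\in[0,1]$ and $\eps\in(0,1)$, a randomized algorithm computes in
time $\mathrm{poly}(n,1/\eps)$ a point $x\in b\cP$ with the following
property. Every $(b,c)$-balanced stoch-CR scheme that is monotone in the
active set satisfies
\[
\Ex f\bigl(\bar\pi_x(R(x))\bigr)\ \ge\ c\,(be^{-b}-\eps)\,\opt,
\]
where the expectation includes the choice of $x$.
\end{theorem}

Both schemes constructed in~\cite{Ada} are monotone in the active set, as we
check at the end of Section~\ref{sec:proof}. Hence all the ratios that
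\cite{Ada} derives from its main theorem hold without pruning.

\paragraph{What is borrowed.}
The point $x$ comes from the measured continuous greedy algorithm of Feldman
et al.~\cite{FNS}. Comparing it with a random optimum is due to Adamczyk and
Ward~\cite{Ada,AW}. Poisson clocks were used by Calinescu et al.~\cite{CCPV}
to bound the correlation gap of monotone functions, and a different Poisson
process drives the recent matroid algorithm of Kulik et al.~\cite{KOSS}. Our
inequality $v'\ge-v$ is the continuous form of a recursion known for random
greedy algorithms (see, e.g.,~\cite{CNPK}). Telescoping followed by a
correlation inequality is the rounding argument of~\cite{BKNS,CVZ}.

The step we have not seen elsewhere is to telescope in the order of the
clocks instead of a fixed order. In that order the greedy rule already makes
every expected marginal non-negative, so there is nothing to prune. Nor do we
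need the scheme to be exactly balanced, which is the alternative to pruning
in~\cite{CVZ,Ada}. We make no attempt to improve the ratio; for $b=1$, better
constants for the fractional problem are known by longer
arguments~\cite{AD}.

\subsubsection{The role of monotonicity}

Definition~\ref{def:mono} is not among the printed hypotheses of~\cite{Ada}.
It cannot simply be dropped, whichever point and pruning rule one uses.

\begin{proposition}\label{prop:bad}
For every sufficiently small $b>0$ there are $c>0$ and arbitrarily large
instances with a $(b,c)$-balanced stoch-CR scheme such that, for every
$x\in b\cP$,
\[
\Ex\max_{S'\subseteq\bar\pi_x(R(x))}f(S')\ \le\ c\,(be^{-b}-b^2/10)\,\opt.
\]
\end{proposition}

The strategy of~\cite{Ada} returns a subset of a set distributed as
$\bar\pi_x(R(x))$. So under Definition~\ref{def:scheme} alone it misses the
claimed ratio, and Theorem~\ref{thm:main} is a corrected form of the claim.
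We do not know whether an efficient strategy of some other kind attains the
full ratio under Definition~\ref{def:scheme} alone. A constant fraction of it
can be attained, as we show in Appendix~\ref{app}.

\begin{proposition}\label{prop:weak}
Every $(b,c)$-balanced stoch-CR scheme yields, with one run of the scheme and
$\mathrm{poly}(n,1/\eps)$ further time, a strategy of value at least
$\frac c6(be^{-b}-\eps)\,\opt$.
\end{proposition}

Neither proposition is used in the proof of Theorem~\ref{thm:main}.

\section{Optimization via Poisson clocks}\label{sec:proof}

\subsubsection*{Greedy paths}

A \emph{path} is a step function $z:[0,b]\to\cP$. Give each element $i$ an
independent Poisson clock whose rate at time $t$ is $p_iz_i(t)$, and let
$T_t$ be the set of elements whose clocks have rung by time $t$. Away from
the steps of $z$, every set function $h$ satisfies
\begin{equation}\label{eq:der}
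\frac{d}{dt}\,\Ex h(T_t)=\sum_i p_iz_i(t)\,\Ex\bigl[h(T_t+i)-h(T_t)\bigr].
\end{equation}
Put $w_i(t)=p_i\,\Ex f(i\mid T_t)$, so that $\Ex f(T_t)$ has derivative
$\langle z(t),w(t)\rangle$. Call the path \emph{$\eps$-greedy} if, for all
$t$,
\begin{equation}\label{eq:greedy}
\langle z(t),w(t)\rangle\ge\max_{y\in\cP}\langle y,w(t)\rangle-\eps\,\opt
\qquad\text{and}\qquad z_i(t)w_i(t)\ge0\ \text{ for all }i.
\end{equation}
The second condition costs nothing, since $\cP$ is down-closed. To find such
a path, one estimates $w$ by sampling on a fine grid of times and maximizes a
linear function at each grid point. The routine details are in
Appendix~\ref{app}.

\begin{lemma}\label{lem:compute}
In time $\mathrm{poly}(n,1/\eps)$ one can compute a path that is
$\eps$-greedy with probability at least $1-\eps$.
\end{lemma}

\subsubsection*{Value of a greedy path}

\begin{lemma}\label{lem:value}
For an $\eps$-greedy path, $\Ex f(T_b)\ge(be^{-b}-\eps)\,\opt$.
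\end{lemma}

\begin{proof}
Run an optimal strategy independently of the clocks. Let $O$ be its solution
and $y_i$ the probability that it probes $i$. The decision to probe $i$ is
independent of the state of $i$, so $\Prob[i\in O]=p_iy_i$, and hence
$y\in\cP$. Put $u(t)=\Ex f(T_t)$ and $v(t)=\Ex f(T_t\cup O)$. By
\eqref{eq:greedy} and~\eqref{eq:sub},
\[
u'+\eps\,\opt\ \ge\ \langle y,w\rangle
=\Ex\sum_{i\in O}f(i\mid T_t)\ \ge\ v-u.
\]
Let $B=\{i: f(i\mid T_t\cup O)<0\}$. All rates lie in $[0,1]$ and $f\ge0$, so
\eqref{eq:der} and~\eqref{eq:sub} give
\[
v'\ \ge\ \Ex\sum_{i\in B}f(i\mid T_t\cup O)\ \ge\ -v.
\]
Thus $e^tv(t)\ge v(0)=\opt$, and therefore $(e^tu)'\ge(1-\eps e^t)\,\opt$.
Integrate over $[0,b]$.
\end{proof}

\subsubsection*{Rounding in the order of the clocks}

\begin{lemma}\label{lem:round}
Consider an $\eps$-greedy path and a monotone map $\pi$ with
$\Prob[i\in\pi(T_b)]\ge c\,\Prob[i\in T_b]$ for all $i$. Then
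$\Ex f(\pi(T_b))\ge c\,\Ex f(T_b)$.
\end{lemma}

\begin{proof}
Let $S=\pi(T_b)$, and let $\tau_i$ be the first ring of clock $i$, or
$\infty$ if there is none. Inserting the elements of $S$ in the order of
these times, submodularity gives
\[
f(S)\ \ge\ \sum_{i\in S}f(i\mid T_{\tau_i}-i).
\]
Put $q_i(A)=\Prob[i\in\pi(A+i)]$ and $c_i=\Ex q_i(T_b)$. Then
$\Prob[i\in S]=c_i\,\Prob[i\in T_b]$, so $c_i\ge c$ whenever clock $i$ can
ring. Both $q_i(T_b)$ and $f(i\mid T_t-i)$ are non-decreasing functions of
the independent times $(\tau_j)_{j\ne i}$. By Harris's inequality, for
$t\le b$,
\[
\Ex\bigl[\mathbf 1[i\in S]\,f(i\mid T_t-i)\ \big|\ \tau_i=t\bigr]
=\Ex\bigl[q_i(T_b)\,f(i\mid T_t-i)\bigr]\ \ge\ c_i\,\Ex f(i\mid T_t-i).
\]
The density of $\tau_i$ at $t$ is $p_iz_i(t)\,\Prob[i\notin T_t]$, and
$p_i\,\Prob[i\notin T_t]\,\Ex f(i\mid T_t-i)=w_i(t)$. Since $z_iw_i\ge0$, we
conclude that
\[
\Ex f(S)\ \ge\ \sum_ic_i\int_0^bz_i(t)w_i(t)\,dt
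\ \ge\ c\int_0^b\langle z(t),w(t)\rangle\,dt=c\,\Ex f(T_b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a path by Lemma~\ref{lem:compute} with accuracy $\eps/2$, and set
\[
x_i=\frac{\Prob[i\in T_b]}{p_i}
=\frac{1-\exp\bigl(-p_i\int_0^bz_i(t)\,dt\bigr)}{p_i}\ \le\ \int_0^bz_i(t)\,dt.
\]
As $\cP$ is convex and down-closed, $x\in b\cP$. The set $T_b$ is distributed
as $R(p\cdot x)$, so $\bar\pi_x(R(x))$ is distributed as $\pi(T_b)$ for a map
$\pi$ as in Lemma~\ref{lem:round}. If the path is $\eps/2$-greedy,
Lemmas~\ref{lem:value} and~\ref{lem:round} give an expected outcome of at
least $c(be^{-b}-\eps/2)\,\opt$. This case has probability at least
$1-\eps/2$, and otherwise the outcome is non-negative.
\end{proof}

The clocks appear only in the analysis. The scheme never sees them, and it
may probe in any adaptive order.

\subsubsection*{Schemes for various constraints}

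The next lemma is a convenient way to verify Definition~\ref{def:mono}.

\begin{lemma}\label{lem:two}
Let $\sigma(A,B)\subseteq B$ be a randomized map, defined for $B\subseteq A$,
such that $\Prob[i\in\sigma(A,B)]$ is non-increasing in both $A$ and $B$ when
$i\in B$. Then $\sigma(R(x),\act(R(x)))$ is distributed as $\pi(R(p\cdot x))$
for a monotone map $\pi$.
\end{lemma}

\begin{proof}
Let $D$ contain each $i$ independently with probability
$(x_i-p_ix_i)/(1-p_ix_i)$, where $0/0=0$. For an independent
$T=R(p\cdot x)$, the pair $(T\cup D,T)$ is distributed as
$(R(x),\act(R(x)))$. Take $\pi(B)=\sigma(B\cup D,B)$.
\end{proof}

The scheme of~\cite[Lemma~10]{Ada} combines a monotone outer scheme with a
monotone ordered inner scheme. Its solution is distributed as
$\pi^{out}_x(A)\cap\pi^{in}_{p\cdot x}(B)$, where $B=\act(A)$ and the two
maps use independent coins. Lemma~\ref{lem:two} applies directly.

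The scheme of~\cite[Lemma~3]{Ada} for transversal matroids first assigns
inner and outer blockers to each element, using only $x$. It then draws
elements of $A$ with repetition. It probes $i$ unless, before the first draw
of $i$, an outer blocker is drawn, or an inner blocker is drawn and its real
or simulated probe succeeds. An element can be really probed only at its
first draw, so the distribution is unchanged if every first draw reports the
true state. We may also draw from $E$ and skip elements outside $A$. With the
draws and all other coins fixed, enlarging $A$ or $B=\act(A)$ can only block
$i$. So Lemma~\ref{lem:two} applies again.

\section{A stoch-CR scheme that no pruning repairs}

The difficulty is already visible with two elements, no constraints,
$p=(\frac12,\frac12)$, $x=(1,1)$ and $f(S)=\min(1,|S|)$. Probe a random
element, and probe the other one only after a success. Each element is probed
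with probability $c=\frac34$, yet the expected outcome is
$\frac12<\frac9{16}=c\,\Ex f(R(p\cdot x))$. This contradicts Lemma~8
of~\cite{Ada} as printed. The next construction amplifies the effect.

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
All asymptotic notation refers to $b\to0$ and is uniform in $x$ and in the
number $N$ below.

\emph{The instance.}
A \emph{cluster} consists of $m=\lceil(2/b)\ln(1/b)\rceil$ elements with
$p_i=b$. A \emph{gadget} consists of nine clusters and a \emph{switch} with
$p_i=\frac12$, so it has $g=9m+1$ elements. Take $N$ gadgets, where $N$ is a
large multiple of $2g$. A gadget contributes $1$ to $f(S)$ if $S$ contains
its switch, and otherwise it contributes the number of its clusters that meet
$S$. All marginals are non-increasing, so $f$ is submodular. There is no
outer constraint, and the inner constraint allows at most $9N/2$ cluster
elements.

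Probe all switches. Then, in the gadgets whose switch is inactive, probe each
cluster up to its first success while the constraint permits. A cluster has
an active element with probability at least $1-b^2$. By the law of large
numbers, $\opt\ge5N(1-b^2)$ for large $N$.

\emph{The scheme.}
Let $c=1/(2g^2)$ and $\rho(B)=\sum_{i\in B}p_i/(1-p_i)$. Restrict the input
$A$ to $\mathrm{supp}(x)$, and for $i\in A$ in a gadget $G$ put
\[
\alpha_i=\frac{c}{(1-p_i)\bigl(1+\rho(A\cap G)\bigr)}\le\frac1{g^2}.
\]
Split the gadgets into groups of $g$. In each group choose at most one
\emph{leader}, taking $i$ with probability $\alpha_i$. Probe the leader, and
if it is active, probe the rest of $A$ in its gadget. This makes at most $N$
probes, so it is feasible. Each $i\in A\cap G$ is probed with probability
$\alpha_i(1-p_i)+\sum_{j\in A\cap G}\alpha_jp_j=c$, whatever $A$ is. Hence
Definition~\ref{def:scheme} is satisfied.

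\emph{The loss.}
Fix $x\in b\cP$, and let $y=p\cdot x$ and $S=\bar\pi_x(R(x))$. A switch $s$
has $y_s\le b/2$, and a cluster element has $y_i\le b^2$. The mass
$\lambda_W=\sum_{i\in W}y_i$ of a cluster $W$ is $O(b\log(1/b))$, and by the
inner constraint its average over all clusters is at most $b/2$.

The event $S\cap G=\{i,j\}$ occurs when $i$ or $j$ is the leader and these
two are the only active elements of $R(x)\cap G$. The other elements of $G$
contribute $o(1)$ to $\Ex\rho(R(x)\cap G)$, so
\[
\Prob\bigl[S\cap G=\{i,j\}\bigr]
=(1-o(1))\,c\,y_iy_j\,\frac{(1-p_i)^{-1}+(1-p_j)^{-1}}{1+\rho(\{i,j\})}.
\]
The fraction tends to $2$ for two elements of one cluster, and to $\frac32$
for the switch and a cluster element. The best subset of $S\cap G$ has value
at most $|S\cap G|$, and it has value $|S\cap G|-1$ when $S\cap G$ is a pair
of either kind. Its expected value is therefore at most $c$ times
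\[
y_s+\sum_{W\subseteq G}\Bigl(\lambda_W-\theta\bigl(\lambda_W^2+\tfrac32y_s\lambda_W\bigr)\Bigr)+o(b^2),
\]
where $\theta=1-o(1)$ depends only on $b$, and we used
$\sum_{i\in W}y_i^2=o(b^2)$. This expression increases with $y_s$, so replace
$y_s$ by $b/2$. Each summand is then concave in $\lambda_W$ and increasing on
$[0,b/2]$. By Jensen's inequality, the total over all gadgets is at most
\[
cN\Bigl(5b-9\theta\bigl(\tfrac14+\tfrac38\bigr)b^2+o(b^2)\Bigr)
\ \le\ c\,\bigl(b-\tfrac98b^2+o(b^2)\bigr)\,\opt.
\]
The claim follows because $be^{-b}\ge b-b^2$.
\end{proof}

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:compute}]
Let $\mu=\max_ip_if(\{i\})\le\opt$ and $H(x)=\Ex f(R(p\cdot x))$ for
$x\in[0,1]^E$. The function $H$ is affine in each coordinate, and
$0\le H\le n\mu$ by~\eqref{eq:sub}. So its partial derivatives are at most
$n\mu$ in absolute value. With $x_i(t)=\Prob[i\in T_t]/p_i$ we have
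$0\le x_i'\le1$ and
\[
w_i(t)=\bigl(1-p_ix_i(t)\bigr)\Bigl(H(x(t))\big|_{x_i=1}-H(x(t))\big|_{x_i=0}\Bigr).
\]
Hence $|w_i'|\le3n^2\mu$ along every path.

Put $\eta=\eps\mu/(4n)$, and cut $[0,b]$ into $\lceil12n^3/\eps\rceil$ equal
intervals. On each of them $w_i$ varies by at most $\eta$. At the start of an
interval, estimate each $w_i$ to within $\eta$ and subtract $2\eta$. The
result $\hat w_i$ satisfies $\hat w_i\le w_i(t)\le\hat w_i+4\eta$ throughout
the interval. There, let $z$ maximize $\langle z,\hat w\rangle$ over $\cP$,
with $z_i=0$ whenever $\hat w_i\le0$. Then~\eqref{eq:greedy} holds, because
$4n\eta\le\eps\,\opt$.

It remains to estimate $H(x)$. Number the elements so that
$f(\{1\})\le\dots\le f(\{n\})$. For $R=R(p\cdot x)$,
\[
H(x)=\sum_j\Prob[\max R=j]\cdot\Ex[f(R)\mid\max R=j].
\]
The first factor is explicit and at most $p_j$. Given $\max R=j$, the set $R$
is easy to sample and $f(R)\le nf(\{j\})$. So each term is the mean of a
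variable in $[0,n\mu]$ that we can sample. By Hoeffding's inequality,
$\mathrm{poly}(n,1/\eps)$ samples make all estimates accurate with
probability at least $1-\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
We combine the subsampling of~\cite{FSZ} with a comparison against fresh
states, as in~\cite{GNS}. Take $x$ from the proof of Theorem~\ref{thm:main};
as there, it suffices to treat an $\eps/2$-greedy path. Run $\bar\pi_x$ on
$R(x)$, and let $S$ be our current solution. When the scheme requests a probe
of $i$, put $\gamma_i=\max(0,f(i\mid S))$ and toss a fair coin. Probe $i$ if
$\gamma_i>0$ and the coin shows heads. Otherwise give the scheme a simulated
answer. This is feasible because both families are down-closed. In the
analysis we may take the simulated answers to be the true states, so the set
$Q$ of requests is independent of the fair coins. Put $\gamma_i=0$ for
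$i\notin Q$.

Let $U$ keep each $i\in Q$ with probability $p_i$, using fresh coins. On input
$A$ the scheme requests $i$ with probability $\Prob[i\in\bar\pi_x(A)]/p_i$,
so the map $A\mapsto Q(A)$ is monotone. Lemma~\ref{lem:two} for
$\sigma(A,B)=Q(A)\cap B$, with $B$ drawn by the fresh coins, and
Lemma~\ref{lem:round} give $\Ex f(U)\ge c\,\Ex f(T_b)$.

For the final solution,
$\Ex f(S)=\frac12\sum_ip_i\,\Ex\gamma_i=\frac12\Ex\sum_{i\in U}\gamma_i$.
Submodularity gives $f(S\cup U)\le f(S)+\sum_{i\in U}\gamma_i$, so
$\Ex f(S\cup U)\le3\,\Ex f(S)$. Lemma~2.2 of~\cite{BFNS} states that
$\Ex h(X)\ge(1-r)\,h(\emptyset)$ if $h$ is non-negative and submodular and
the random set $X$ contains each element with probability at most $r$, not
necessarily independently. Conditionally on $U$, it applies to
$h=f(\cdot\cup U)$ and $X=S$ with $r=\frac12$. Thus
$\Ex f(S)\ge\frac16\Ex f(U)\ge\frac c6\Ex f(T_b)$, and Lemma~\ref{lem:value}
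completes the proof.
\end{proof}

\end{document}
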